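# A short convergence proof for distributed dynamic stochastic approximation with a corrected truncation rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of the convergence theorem of Fu, Chen and Zhao for distributed root tracking with expanding truncations. The theorem is false as printed. Besides two misprints in its assumptions, its algorithm lacks a step that its proof uses: the estimate of a neighbor with a smaller truncation number must be replaced by the reset point. With these corrections, we prove that the truncations cease and that every agent tracks the root. The assumptions are vanishing nonsummable step-sizes, a Lyapunov condition, equi-continuous and locally uniformly bounded local functions, a doubly stochastic and uniformly connected network, root dynamics summably close to translations, and a noise condition along convergent subsequences. The proof is self-contained and constructs no auxiliary algorithm. It also gives a necessary and sufficient condition for convergence of the printed algorithm under the same assumptions. Finally, examples show that the theorem fails if any one of the corrections is omitted.

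**Keywords:** Distributed algorithm, Dynamic stochastic approximation, Expanding truncations, Time-varying network

## 1 Introduction

Many estimation problems over networks amount to finding the root of a sum of functions, each observed with noise by one agent. When the functions vary with time, the root moves and has to be tracked. For a single observer, this is the dynamic stochastic approximation problem studied by Dupač [1] and by Chen and Uosaki [2].

A basic difficulty in stochastic approximation is to keep the estimates bounded. The expanding truncations of Chen and Zhu [3] restart the algorithm whenever it exceeds a bound, and then enlarge the bound. Chen's book [4] analyzes this method by a level-crossing argument, with the noise controlled only along convergent subsequences. Andrieu, Moulines and Priouret [5] base their analysis of restarts on a deterministic stability result. Lelong [6] gives a short proof for one agent and a fixed root, using a quadratic Lyapunov function and a locally convergent noise series.

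Over a network, the agents restart at different times. Lei and Chen [7] handle this for a fixed root by constructing auxiliary estimates and noises that obey a synchronized algorithm. Fu, Chen and Zhao [8] extend that construction to a moving root. Their proof of [8, Theorem 1], the only one known to us, has ten lemmas. It identifies the auxiliary algorithm, transfers the noise condition to it, and bounds its excursions by a bootstrap argument with summation by parts.

In this paper, those steps are replaced by one observation. Consider the largest error among the agents that hold the largest truncation number. Just after a restart it lies in a fixed bounded range, and near that range it can grow only by $o(1)$ per step. Before it has grown appreciably, the network has therefore had time to agree on both the truncation number and the estimate. It is then enough to study intervals that are bounded and free of truncations by definition. On these, one descent lemma gives both stability and convergence.

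The results are as follows. First, [8, Theorem 1] cannot be proved literally: a two-agent example violates it although the noise tends to zero. Second, once a step of the algorithm of [7] is restored and two misprints are corrected, all conclusions of the theorem are proved under the remaining assumptions of [8], several of which turn out to be unnecessary. Third, under the same assumptions, we determine exactly on which sample paths the printed algorithm converges.

Several ingredients are borrowed. The short-window Lyapunov estimate and the crossing argument are streamlined forms of those in [4]. The spreading of truncation numbers is from [7], and the positivity of products of weight matrices is as in Nedić and Ozdaglar [9]. That one small step cannot cross a distant truncation bound is also used in [6]. All of these facts are proved below.

Section 2 describes the problem and the algorithm, and Section 3 states the assumptions and theorems. Section 4 contains two auxiliary estimates, which are used in the proofs of Section 5. The counterexamples are in Section 6, and Section 7 concludes.

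## 2 Problem formulation and distributed root-tracking algorithm

### 2.1 Problem formulation

The agents form the set $\mathcal V=\{1,\dots,N\}$. At time $k$, agent $i$ hears from the agents in $N_i(k)$, and $i\in N_i(k)$. Write $\mathcal E(k)=\{(j,i):j\in N_i(k)\}$. The weight matrix $W(k)=[w_{ij}(k)]$ has $w_{ij}(k)>0$ for $j\in N_i(k)$ and $w_{ij}(k)=0$ otherwise.

Agent $i$ has local functions $f_{i,k}:\mathbb R^l\to\mathbb R^l$. The goal is to track $\theta_k$, where

$$
f_k=\frac1N\sum_{i=1}^N f_{i,k},\qquad f_k(\theta_k)=0,\qquad \theta_{k+1}=g_k(\theta_k)+\xi_{k+1}.
$$

The maps $g_k$ are known to the agents, and $\xi_k$ is a dynamic noise.

### 2.2 Algorithm

Fix $x^*\in\mathbb R^l$, step-sizes $a_k$, and positive bounds $M_m\uparrow\infty$. Define the reset points by $h_0(x^*)=x^*$ and $h_k(x^*)=g_k(h_{k-1}(x^*))$. Agent $i$ keeps an estimate $x_{i,k}$ and a truncation number $\sigma_{i,k}$, with $x_{i,0}$ arbitrary and $\sigma_{i,0}=0$. It computes

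$$
\hat\sigma_{i,k}=\max_{j\in N_i(k)}\sigma_{j,k},\qquad O_{i,k+1}=f_{i,k+1}(g_k(x_{i,k}))+\epsilon_{i,k+1},\tag{1}
$$

$$
x'_{i,k+1}=\begin{cases}\sum_{j\in N_i(k)}w_{ij}(k)\,g_k(x^i_{j,k})+a_kO_{i,k+1},&\sigma_{i,k}=\hat\sigma_{i,k},\\ h_k(x^*),&\sigma_{i,k}<\hat\sigma_{i,k},\end{cases}\tag{2}
$$

$$
(x_{i,k+1},\sigma_{i,k+1})=\begin{cases}(x'_{i,k+1},\ \hat\sigma_{i,k}),&\|x'_{i,k+1}-h_k(x^*)\|\le M_{\hat\sigma_{i,k}},\\ (h_k(x^*),\ \hat\sigma_{i,k}+1),&\text{otherwise}.\end{cases}\tag{3}
$$

In the second case of (3), we say that agent $i$ *overflows*. The vector $x^i_{j,k}$ is the value that agent $i$ uses for its neighbor $j$. We distinguish two rules.

- **Rule R (replacement).** $x^i_{j,k}=x_{j,k}$ if $\sigma_{j,k}=\hat\sigma_{i,k}$, and $x^i_{j,k}=h_{k-1}(x^*)$ otherwise.
- **Rule P (printed).** $x^i_{j,k}=x_{j,k}$ always.

The rules coincide whenever all truncation numbers agree.

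**Remark 1.** Rule R is the rule of [7, Eq. (7)] with a moving reset point. Rule P is the one printed in [8, Eq. (3)], but the proof in [8] requires Rule R. Its recursion (19) averages auxiliary estimates, which by its Eq. (15) equal the reset point for lagging agents. Its identity (28) therefore holds under Rule R and fails in general under Rule P. Example 1 below shows that the theorem itself fails under Rule P.

## 3 Assumptions and convergence result

### 3.1 Assumptions

Put $x_k=\frac1N\sum_i x_{i,k}$, $\Delta_{i,k}=x_{i,k}-\theta_k$ and $\Delta_k=x_k-\theta_k$. As in [8], $\eta$ denotes a constant such that

$$
\|h_k(x^*)-\theta_{k+1}\|\le\eta\qquad\forall k\ge1.\tag{4}
$$

Such a constant exists by Lemma 1 below, and any one may be used.

**A1** $a_k>0$, $a_k\to0$ and $\sum_k a_k=\infty$.

**A2** There is a continuously differentiable $v:\mathbb R^l\to\mathbb R$, with gradient $v_x$ and $v(0)=0$, such that

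$$
\sup_k\ \sup_{r_1\le\|y\|\le r_2}v_x(y)^Tf_k(\theta_k+y)<0\qquad\text{whenever }0<r_1<r_2<\infty .
$$

Moreover, $\sup_{\|y\|\le\eta}v(y)<\inf_{\|y\|=r}v(y)$ for some $r>\eta$.

**A3** The modulus $\mu(u)=\sup\{\|f_{i,k}(x)-f_{i,k}(y)\|:\ i\in\mathcal V,\ k\ge0,\ \|x-y\|\le u\}$ tends to $0$ as $u\to0$. For each $c>0$ there is $\alpha(c)<\infty$ such that $\|f_{i,k}(\theta_k+y)\|\le\alpha(c)$ for all $i,k$ and $\|y\|\le c$.

**A4** Each $W(k)$ is doubly stochastic, and its positive entries are at least a constant $\kappa\in(0,1)$. The edges that lie in infinitely many $\mathcal E(k)$ form a strongly connected digraph on $\mathcal V$. For some integer $B$, each of these edges occurs at least once in every $B$ consecutive times.

**A5** Let $m(n,T)=\max\{m:\sum_{s=n}^m a_s\le T\}$. For each $i$ and each subsequence $\{n_k\}$ along which $\Delta_{i,n_k}$ converges,

$$
\limsup_{k\to\infty}\ \max_{n_k\le m\le m(n_k,T)}\Big\|\sum_{s=n_k}^{m}a_s\epsilon_{i,s+1}\Big\|=o(T)\qquad\text{as }T\to0 .
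$$

**A6** The functions $d_k(x)=g_k(x)-g_k(\theta_k)-(x-\theta_k)$ satisfy $\|d_k(x)\|\le\gamma_k\|x-\theta_k\|$ for all $x$ and $k\ge1$, where $\sum_k\gamma_k<\infty$.

**A7** $\sum_k\|\xi_k\|<\infty$.

**Remark 2.** These are the assumptions of [8], with two misprints corrected. In A2, [8] prints $\sup_{\|y\|=r}$ but uses the infimum in its Lemma 9. In A5, it prints $a_s\epsilon_{i,s}$ but uses $a_s\epsilon_{i,s+1}$ in its Lemma 5. Examples 2 and 3 show that both corrections are needed.

We have dropped the following conditions of [8]: $v(x)\neq0$ for $x\ne0$, equi-continuity of $\{g_k\}$, $\gamma_k=o(a_k)$ and $\|\xi_k\|=o(a_k)$. Nor do we assume $a_k\epsilon_{i,k+1}\to0$, which the proof in [8] invokes as "A5 a)".

### 3.2 Main result

**Theorem 1.** *Let $\{x_{i,k}\}$ be generated by (1)–(3) with Rule R from arbitrary initial values. On every sample path on which A1–A7 hold, the following assertions are true.*

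*i) There is $k_0$, depending on the path, such that*

$$
x_{i,k+1}=\sum_{j\in N_i(k)}w_{ij}(k)\,g_k(x_{j,k})+a_kO_{i,k+1}\qquad\forall i\in\mathcal V,\ k\ge k_0.\tag{5}
$$

*ii) For every $i\in\mathcal V$, $x_{i,k}-x_k\to0$ and $x_{i,k}-\theta_k\to0$.*

Stacked over the agents, these are the conclusions of [8, Theorem 1]. For the printed algorithm we have the following.

**Theorem 2.** *Use Rule P instead, and fix a sample path on which A1–A7 hold. Then i) and ii) both hold if and only if*

$$
\liminf_{k\to\infty}\ \max_i\|\Delta_{i,k}\|\le\eta .\tag{6}
$$

Before the proofs, we justify (4).

**Lemma 1.** *Under A6 and A7, the sequence $\{h_k(x^*)-\theta_{k+1}\}$ is bounded.*

*Proof.* By the definition of $d_k$,

$$
g_k(x)-\theta_{k+1}=(x-\theta_k)+d_k(x)-\xi_{k+1}.\tag{7}
$$

Hence $\|h_k(x^*)-\theta_{k+1}\|\le(1+\gamma_k)\|h_{k-1}(x^*)-\theta_k\|+\|\xi_{k+1}\|$. Iterating gives the finite bound $\big(\|x^*-\theta_1\|+\sum_{k\ge2}\|\xi_k\|\big)\prod_{k\ge1}(1+\gamma_k)$. □

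## 4 Auxiliary estimates

In Sections 4 and 5 we fix a sample path on which A1–A7 hold. All lemmas are valid under either rule.

Given $c>0$, put $\beta_k=c\gamma_k+\|\xi_{k+1}\|$ and $K=\alpha(c+\sup_k\beta_k)$. Then $\sum_k\beta_k<\infty$. By (7) and A3, whenever $\|x-\theta_k\|\le c$,

$$
\|g_k(x)-\theta_{k+1}-(x-\theta_k)\|\le\beta_k,\qquad\|f_{i,k+1}(g_k(x))\|\le K.\tag{8}
$$

The first estimate says that, on a bounded set, an update is an average plus a vanishing term.

**Lemma 2.** *For each $c>0$ there is a nonincreasing sequence $\delta_k\to0$ with the following property. If $\sigma_{i,k}=\hat\sigma_{i,k}$ and $\|x^i_{j,k}-\theta_k\|\le c$ for all $j\in N_i(k)$, then*

$$
\Big\|x'_{i,k+1}-\theta_{k+1}-\sum_{j\in N_i(k)}w_{ij}(k)(x^i_{j,k}-\theta_k)\Big\|\le\delta_k .
$$

*Proof.* Here $x^i_{i,k}=x_{i,k}$, so $\|\Delta_{i,k}\|\le c$. By (2) and (8), the left side is at most

$$
\beta_k+Ka_k+\max_i\ a_k\|\epsilon_{i,k+1}\|\,\mathbb I_{[\|\Delta_{i,k}\|\le c]} .
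$$

It suffices to show that this tends to zero, since we can then take tail suprema. Otherwise there are $i$, $b>0$ and a subsequence along which $\Delta_{i,n_k}$ converges and $a_{n_k}\|\epsilon_{i,n_k+1}\|\ge b$. Taking $m=n_k$ in A5 shows that the upper limit there is at least $b$ for every $T>0$, a contradiction. □

Call an integer interval $[n,p]$, $1\le n\le p$, a ***$c$-run*** if the numbers $\sigma_{i,s}$ with $i\in\mathcal V$ and $s\in[n,p]$ are all equal, and $\|\Delta_{i,s}\|\le c$ for all these $i,s$. On a $c$-run no agent is reset, so (5) holds at each step $s\in[n,p)$. Lemma 2 and double stochasticity give, for these $s$,

$$
\Big\|\Delta_{i,s+1}-\sum_jw_{ij}(s)\Delta_{j,s}\Big\|\le\delta_n,\qquad\|\Delta_{s+1}-\Delta_s\|\le\delta_n.\tag{9}
$$

The second estimate concerns the network. Set

$$
L=NB,\qquad\sigma_k=\max_i\sigma_{i,k},\qquad D_k=\max_i\|\Delta_{i,k}-\Delta_k\| .
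$$

Note that $\sigma_{i,k+1}\ge\hat\sigma_{i,k}\ge\sigma_{i,k}$.

**Lemma 3.** *i) $\sigma_{i,k+L}\ge\sigma_k$ for all $i$ and $k$.*

*ii) For any $c,\varepsilon>0$ there is an integer $J$ such that, on every $c$-run $[n,p]$ with $n\ge J$, we have $D_s\le\varepsilon$ for $n+J\le s\le p$.*

*Proof.* Fix $i,j,k$. By A4, there is a path from $j$ to $i$ with fewer than $N$ edges, each available in every $B$ consecutive times. Waiting at self-loops, we obtain agents $j=j_k,j_{k+1},\dots,j_{k+L}=i$ with $j_s\in N_{j_{s+1}}(s)$. Along this walk $\sigma_{j_{s+1},s+1}\ge\sigma_{j_s,s}$, which proves i). The walk also shows that every entry $P_{ij}$ of $P=W(k+L-1)\cdots W(k)$ is at least $\kappa^L$.

For vectors $y_1,\dots,y_N$ with mean $\bar y$, consider the seminorm $\max_i\|y_i-\bar y\|$. A doubly stochastic matrix preserves $\bar y$ and does not increase this seminorm. The matrix $P$ contracts it by the factor $q=1-\kappa^L$, because

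$$
\sum_jP_{ij}y_j-\bar y=\sum_j(P_{ij}-\kappa^L)(y_j-\bar y).
$$

Thus (9) gives $D_{s+L}\le qD_s+2L\delta_n$ for $n\le s\le p-L$. Since $D_s\le2c$ on the run,

$$
D_s\le2c\,q^{\lfloor(s-n)/L\rfloor}+\frac{2L\delta_n}{1-q},\qquad n\le s\le p,
$$

and ii) follows. □

## 5 Proof of the main result

The next lemma says that a late run which starts near a nonzero point, and on which $v$ does not descend, has negligible duration and displacement.

**Lemma 4.** *Let $[n_k,p_k]$ be $c$-runs with $n_k\to\infty$. Suppose that*

$$
\Delta_{n_k}\to z\ne0,\qquad\min_{n_k\le s\le p_k}v(\Delta_s)\to v(z).
$$

*Then $t_k=\sum_{s=n_k}^{p_k-1}a_s\to0$ and $\Delta_{p_k}\to z$.*

*Proof.* It is enough to prove the conclusions along some subsequence of any given subsequence. We may therefore assume that $n_k$ increases, that $\Delta_{i,n_k}$ converges for each $i$, and that $t_k\to t\in[0,\infty]$.

For $T>0$ let $e_k=\min\{p_k,\ m(n_k,T)+1\}$. Average (5) over the agents and sum over time. For $n_k\le e\le e_k$ this gives

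$$
\Delta_e-z=\sum_{s=n_k}^{e-1}\frac{a_s}N\sum_{i=1}^Nf_{i,s+1}(g_s(x_{i,s}))+E_{k,e},\tag{10}
$$

where, by (8),

$$
\|E_{k,e}\|\le\|\Delta_{n_k}-z\|+\sum_{s\ge n_k}\beta_s+\max_i\Big\|\sum_{s=n_k}^{e-1}a_s\epsilon_{i,s+1}\Big\| .
$$

By A5, $\limsup_k\max_e\|E_{k,e}\|=o(T)$. Hence, for each small $T$ and all large $k$,

$$
\|\Delta_e-z\|\le(K+1)T,\qquad n_k\le e\le e_k.\tag{11}
$$

If $t=0$, then $e_k=p_k$ for large $k$. Since $T$ is arbitrary, (11) gives $\Delta_{p_k}\to z$, as required.

It remains to exclude $t>0$. In that case take a small $T<t$. Then $e_k=m(n_k,T)+1$ for large $k$, so $\sum_{s=n_k}^{e_k-1}a_s\to T$. Take $J$ from Lemma 3 ii) with $\varepsilon=T$. For large $k$ and $n_k+J\le s<e_k$, (8) and (11) give

$$
\|g_s(x_{i,s})-(\theta_{s+1}+z)\|\le\beta_s+D_s+\|\Delta_s-z\|\le(K+3)T .
$$

Replace $g_s(x_{i,s})$ by $\theta_{s+1}+z$ in (10). The first $J$ terms change by at most $2KJ\sup_{s\ge n_k}a_s$ in total, which tends to zero. The others change by at most $T\mu((K+3)T)=o(T)$ in total. Thus

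$$
\limsup_{k\to\infty}\Big\|\Delta_{e_k}-z-\sum_{s=n_k}^{e_k-1}a_sf_{s+1}(\theta_{s+1}+z)\Big\|=o(T).
$$

Since $z\neq0$, A2 gives $a>0$ with $v_x(z)^Tf_s(\theta_s+z)\le-a$ for all $s$. Expand $v$ to first order at $z$. The remainder is $o(T)$ by (11), so

$$
\limsup_{k\to\infty}v(\Delta_{e_k})\le v(z)-aT+o(T).
$$

For small $T$ the right side is less than $v(z)$, contrary to the hypothesis. □

It follows that $v$ cannot rise by a fixed amount over late runs.

**Lemma 5.** *If $[n_k,p_k]$ are $c$-runs with $n_k\to\infty$, then $\limsup_k\,[v(\Delta_{p_k})-v(\Delta_{n_k})]\le0$.*

*Proof.* Otherwise, along a subsequence, $v(\Delta_{n_k})\to b_1$ and $v(\Delta_{p_k})\to b_2>b_1$. Choose a nonzero $b\in(b_1,b_2)$. For large $k$, let $s_k$ be the last $s\in[n_k,p_k]$ with $v(\Delta_s)\le b$. Then $s_k<p_k$.

Along a further subsequence $\Delta_{s_k}\to z$, and $\Delta_{s_k+1}\to z$ by (9). Hence $v(z)=b$, and $z\ne0$ because $v(0)=0$. On $[s_k,p_k]$, the minimum of $v(\Delta_s)$ is attained at $s_k$. Lemma 4, applied to these runs, gives $\Delta_{p_k}\to z$. So $b_2=b$, a contradiction. □

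**Proof of Theorem 1.** In Steps 1 and 2 we assume $\sigma_k\to\infty$ and reach a contradiction. Call $i$ a *leader* at time $k$ if $\sigma_{i,k}=\sigma_k$, and put

$$
\rho_k=\max\Big\{\eta,\ \max_{i\text{ a leader at time }k}\|\Delta_{i,k}\|\Big\}.
$$

Take $r$ from A2, and $\delta_k$ from Lemma 2 with $c=r+1$.

*Step 1: $\rho_k$ grows slowly.* We claim that, for all large $k$,

$$
\rho_k\le r\quad\Longrightarrow\quad\sigma_{k+1}=\sigma_k\ \text{ and }\ \rho_{k+1}\le\rho_k+\delta_k.\tag{12}
$$

Let $\rho_k\le r$, and consider an agent with $\hat\sigma_{i,k}=\sigma_k$. If it is not a leader, then $x'_{i,k+1}=h_k(x^*)$. If it is a leader, then by Rule R each $x^i_{j,k}$ is either a leader's estimate or $h_{k-1}(x^*)$, and so lies within $\rho_k$ of $\theta_k$. In both cases, (4) and Lemma 2 give

$$
\|x'_{i,k+1}-\theta_{k+1}\|\le\rho_k+\delta_k.\tag{13}
$$

For large $k$ it follows that $\|x'_{i,k+1}-h_k(x^*)\|\le r+\delta_k+\eta\le M_{\sigma_k}$, so this agent does not overflow. Every other agent has $\sigma_{i,k+1}\le\hat\sigma_{i,k}+1\le\sigma_k$. Hence $\sigma_{k+1}=\sigma_k$.

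A leader at time $k+1$ either has $\hat\sigma_{i,k}=\sigma_k$, in which case (13) bounds its error, or has just overflowed, in which case (4) does. This proves (12).

Whenever $\sigma_{k+1}>\sigma_k$, every leader at time $k+1$ has just overflowed, so $\rho_{k+1}=\eta$. In particular,

$$
\text{there are times }\tau_m\to\infty\text{ with }\rho_{\tau_m}\to\eta.\tag{14}
$$

*Step 2: a slow rise is impossible.* For large $m$, let $p_m$ be the first $k\ge\tau_m$ with $\rho_k>r$. It exists, since otherwise (12) would keep $\sigma_k$ constant forever. On $[\tau_m,p_m]$ the number $\sigma_k$ is constant, and $\rho_k$ grows by at most $\delta_{\tau_m}\to0$ per step. With $n_m=\tau_m+L$, it follows that

$$
p_m-n_m\to\infty,\qquad\rho_{n_m}\to\eta,\qquad\rho_{p_m}\to r .
$$

By Lemma 3 i), all agents are leaders throughout $[n_m,p_m]$. This interval is therefore an $(r+1)$-run for large $m$, and

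$$
\limsup_m\|\Delta_{n_m}\|\le\eta,\qquad\max_i\|\Delta_{i,p_m}\|=\rho_{p_m}\to r .
$$

Lemma 3 ii) gives $D_{p_m}\to0$, so $\|\Delta_{p_m}\|\to r$. By continuity of $v$ and A2,

$$
\liminf_m\,[v(\Delta_{p_m})-v(\Delta_{n_m})]\ge\inf_{\|y\|=r}v(y)-\sup_{\|y\|\le\eta}v(y)>0 .
$$

This contradicts Lemma 5. Hence $\sigma_k$ is eventually equal to a constant $\sigma$.

*Step 3: convergence.* By Lemma 3 i), there is $k_0\ge2$ such that $\sigma_{i,k}=\sigma$ for all $i$ and all $k\ge k_0$. This proves i). By (3) and (4), $\|\Delta_{i,k}\|\le c:=M_\sigma+\eta$ for $k\ge k_0$. Every finite interval in $[k_0,\infty)$ is thus a $c$-run, and Lemma 3 ii) gives $D_k\to0$.

Choose $n_k\to\infty$ realizing $\liminf_s v(\Delta_s)$, and $p_k\ge n_k$ realizing $\limsup_s v(\Delta_s)$. Lemma 5 shows that $v(\Delta_s)$ converges.

Now suppose that $\Delta_{n_k}\to z\ne0$ along some subsequence, so that $v(\Delta_s)\to v(z)$. By A1 we can choose $p_k$ with $\sum_{s=n_k}^{p_k-1}a_s\ge1$, which contradicts Lemma 4. The bounded sequence $\{\Delta_k\}$ therefore has no nonzero limit point, and $\Delta_k\to0$. Together with $D_k\to0$, this proves ii). □

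**Proof of Theorem 2.** Clearly ii) implies (6). Conversely, assume (6) and suppose that $\sigma_k\to\infty$. This time put $\rho_k=\max\{\eta,\max_{i\in\mathcal V}\|\Delta_{i,k}\|\}$.

If $\rho_k\le r$, then (4) and Lemma 2 give (13) for every agent. As in Step 1, $\sigma_{k+1}=\sigma_k$ for large $k$. Since $x_{i,k+1}$ is either $x'_{i,k+1}$ or $h_k(x^*)$, we obtain (12). Condition (6) gives (14).

Step 2 uses only (12), (14) and the value of $\rho_k$ when all agents are leaders, where the two definitions agree. Step 3 does not depend on the rule. Both steps therefore apply unchanged. □

## 6 Examples

In all three examples $l=1$, $g_k(x)=x$, $\theta_k=\xi_k=0$ and $M_m=m+2$. Each example also satisfies the conditions of [8] that were dropped in Remark 2.

**Example 1 (Rule P can fail even when the noise tends to zero).** Take $N=2$, $w_{ij}(k)=1/2$, $x^*=x_{1,0}=x_{2,0}=0$ and $\eta=0$. Let

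$$
f_{i,k}(x)=f(x)=-\frac{x}{1+x^2},\qquad v(x)=x^2,\qquad a_k=(k+1)^{-2/3}.
$$

Then A1–A4, A6 and A7 hold. Run the algorithm with Rule P, and define deterministic noises recursively by

$$
\epsilon_{1,k+1}=(k+1)^{-1/3}-f(x_{1,k}),\qquad\epsilon_{2,k+1}=-f(x_{2,k}).
$$

Thus $a_kO_{1,k+1}=1/(k+1)$ and $O_{2,k+1}=0$.

Suppose that at some time both truncation numbers equal $m$ and both estimates lie in $[0,M_m]$. We call this the start of stage $m$; stage $0$ starts at time $0$. Until an overflow occurs,

$$
x'_{1,k+1}=x_k+\frac1{k+1},\qquad x'_{2,k+1}=x_k\le M_m .
$$

The average increases by $1/(2k+2)$ per step. So agent 1, and only agent 1, overflows at some step $k$, and at that step $x_k>m+1$. At time $k+1$ the estimates are $(0,x_k)$ and the truncation numbers are $(m+1,m)$.

At the next step agent 2 is reset. Agent 1, however, averages with the old estimate of agent 2 and obtains

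$$
\frac{x_k}2+\frac1{k+2}\in\Big(\frac{m+1}2,\ M_{m+1}\Big].
$$

Hence stage $m+1$ starts at time $k+2$, with average greater than $(m+1)/4$.

By induction there are infinitely many stages, and in stage $m\ge1$ every estimate is either $0$ or greater than $m/4$. Consequently $f(x_{i,k})\to0$, so $\epsilon_{i,k}\to0$ and A5 holds along every subsequence. The printed forms of A2 and A5 hold as well. Yet (5) fails at each overflow, and just after the overflow in stage $m$ the two estimates differ by more than $m+1$. Both conclusions of [8, Theorem 1] fail.

The remaining examples have $N=1$, so the two rules coincide.

**Example 2 (the infimum in A2).** Take $f_k(x)=-|x|$, $v(x)=x$, $x_0=x^*=-1$, $\eta=1$, $r=2$, zero noise, and any step-sizes satisfying A1. All assumptions hold if the infimum in A2 is replaced by a supremum. Each step either multiplies $x_k$ by $1+a_k$ or resets it to $-1$. Hence $x_k\le-1$ for all $k$, and ii) fails.

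**Example 3 (the index in A5).** Take $f_k(x)=-x$, $v(x)=x^2$ and $x^*=0$. Let $(a_k,\epsilon_k)=(1/(k+1),\,0)$ for even $k$, and $(a_k,\epsilon_k)=(2^{-k},\,1)$ for odd $k$. Since $\sum_ka_k\epsilon_k<\infty$, all assumptions hold if A5 is read with $a_s\epsilon_s$.

Suppose that i) and ii) held. Then $x_{k+1}-x_k=a_k(\epsilon_{k+1}-x_k)$ would be at least $1/(2k+2)$ for large even $k$, and at least $-2^{-k}$ for large odd $k$. This forces $x_k\to\infty$, contradicting ii).

## 7 Conclusion

The convergence theorem of [8] has been proved under A1–A7, with the replacement rule of [7] restored and two misprints corrected. The theorem is false if any one of these corrections is omitted. The proof combines the slow growth of the leaders' errors with one descent lemma for bounded intervals without truncations.

Under the same assumptions, the printed algorithm satisfies the conclusions exactly on the paths where (6) holds. It would be of interest to find conditions on the functions and on the noise distribution that guarantee (6) almost surely.

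## 8 Notations

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\mathbb I_{[\cdot]}$ | Euclidean norm, indicator function |
| $\Delta_{i,k}$, $\Delta_k$ | Error of agent $i$, average error |
| $D_k$ | Largest distance of an estimate from the average |
| $\sigma_{i,k}$, $\hat\sigma_{i,k}$, $\sigma_k$ | Truncation number of agent $i$, maximum over its neighbors, maximum over all agents |
| $\eta$, $r$ | Bound (4) on the error of the reset point, radius in A2 |
| $\delta_k$ | Bound on the perturbation in one step (Lemma 2) |
| $L$ | $NB$, a time sufficient for information to reach all agents |
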